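# LOWER BOUNDS FOR UPDATING TWO-SIDED ORTHOGONAL DECOMPOSITIONS BY PLANE ROTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The URV and ULV decompositions of a matrix with $n$ columns absorb a new row with $\mathcal O(n)$ plane rotations, but their middle matrix has about $n^2/2$ entries, against $n$ for the SVD. We show that for rotations in adjacent planes this price is unavoidable. If the middle matrix is kept in any semialgebraic family with $s$ parameters, $n\le s\le n^2/80$, then exact updating of a stream of Gaussian rows takes $\Omega(n^3/s)$ such rotations per row on average. A banded URV decomposition attains this order. A worst-case bound in bits holds for $N$ adjacent rotations per row and backward error $\epsilon$, when $n\le N\le n^2/1152$ and $\log(1/\epsilon)$ exceeds a constant multiple of $\log n+N/n$. For exact updating by rotations in arbitrary planes we prove the lower bound $\Omega(n\log n/\log\log n)$. It holds for the SVD and, starting from a diagonal middle matrix, for every such family with $\mathcal O(n)$ parameters.

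Mathematics Subject Classification: 65F25, 65F30, 68Q17.

## 1. Introduction.

A two-sided orthogonal decomposition writes a matrix as a product of two orthogonal factors and a middle matrix. In recursive least squares and subspace tracking, rows arrive one at a time, and plane rotations restore the form of the middle matrix after each arrival. Two quantities then matter. The number of rotations governs the cost of maintaining the orthogonal factors. The size of the middle matrix governs the cost of solving with it, and hence of condition estimation and rank decisions.

The singular value decomposition (SVD) has the smallest middle matrix, but an update multiplies the singular vectors by a full Cauchy-like matrix [4]. Bidiagonal forms are updated with $\mathcal O(n^2)$ rotations [3]. Stewart's URV and ULV decompositions [12, 13] need only $\mathcal O(n)$ rotations per row, and their middle matrix is a full triangle.

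Fierro and Hansen [6] showed that these triangular decompositions give accurate truncated least squares and total least squares solutions when their off-diagonal block is small. They attribute the expense of the SVD to its diagonal middle matrix. They also point out that their analysis would cover other two-sided decompositions, although no further rank revealing ones were known. One might therefore hope for a decomposition that is as easy to update as the URV and gives up less of the diagonal structure.

The purpose of this paper is to determine how far one can go in this direction. Let $s$ be the number of parameters in the middle matrix, in the broad sense defined in §2.

1. For rotations in adjacent planes, in exact arithmetic, the optimal number of rotations per row is of order $n^3/s$ for $n\le s\le n^2/80$ (Theorems 3.2 and 4.4). Thus $\mathcal O(n)$ such rotations per row force $s=\Omega(n^2)$.
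2. The lower bound persists in the worst case if a sufficiently small backward error is allowed and the middle matrix is encoded in bits in an arbitrary way (Theorem 4.5).
3. Even with arbitrary planes, an exact update of the SVD of a generic matrix takes $\Omega(n\log n/\log\log n)$ rotations. The same worst-case bound holds whenever $s=\mathcal O(n)$ and the algorithm starts from a generic diagonal middle matrix (Theorem 5.2).

Adjacent planes are the ones used in bulge chasing and in systolic arrays, cf. [9, 10]. Our lower bounds count only the right rotations, and they do not require the decomposition to reveal the rank. They are not bounds on flops, and they do not restrict methods that avoid rotations, such as the fast multipole update in [8].

We are not aware of earlier lower bounds relating the two quantities. Frerix and Bruna [7] showed by counting that most orthogonal matrices need $\Omega(n^2/\log n)$ rotations to approximate. A direct count gives only a linear bound for updating, because a row brings just $n$ new numbers. Our argument in §4 uses the idea of following information across a cut, familiar from [1, 14], together with isospectral deformations of the kind found in the theory of integrable systems [2]. In §5 we adapt the dimension argument of Shoup and Smolensky [11]. Their bound depends on circuit depth and is only linear at depth of order $n$; we remove this dependence by using minors in place of entries. The construction in §3 is an application of classical bulge chasing, cf. [10, 15].

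In §2 we define the model, and in §3 we describe the banded URV decomposition. The lower bounds for adjacent planes are proved in §4, and those for arbitrary planes in §5.

We use the 2-norm throughout. The range of $X$ is $\mathcal R(X)$, and $[X,Y]=XY-YX$. A dot denotes a directional derivative. Implied constants are absolute unless stated otherwise.

## 2. Formats and Updates.

### 2.1. The Model.

We consider decompositions

$$A=U\begin{bmatrix}M\\0\end{bmatrix}V^T,\qquad A\in\Re^{m\times n},\quad M\in\Re^{n\times n},\quad m\ge n,\tag{1}$$

with $U$ and $V$ orthogonal.

**Definition:** A *format with $s$ parameters* is a semialgebraic set $\mathcal M\subset\Re^{n\times n}$ of dimension at most $s$. A rotation is *adjacent* if it acts in a plane $(j,j+1)$.

For example, the matrices with at most $s$ nonzero entries, in any positions, form such a format. Band, arrowhead and semiseparable matrices, hierarchical matrices of bounded rank, and products of a bounded number of sparse factors are also covered.

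Suppose that the current matrix is $A_0$, with right factor $V_0$. We append rows $a_1^T,\dots,a_t^T$ to obtain $A$, and we write $V=V_0W$. Define

$$\Gamma_0=V_0^TA_0^TA_0V_0,\qquad Z=V_0^T[a_1\ \cdots\ a_t],\qquad \Gamma(Z)=\Gamma_0+ZZ^T.$$

Then (1) implies

$$\Gamma(Z)=WM^TMW^T.\tag{2}$$

Our task is to bound the number of rotations in $W$. Only (2) is used, so left transformations are free.

### 2.2. Smooth Choices.

An algorithm may choose $M$ and $W$ in an irregular way. The next lemma allows us to differentiate nevertheless. It applies both to adjacent rotations and to arbitrary ones.

**LEMMA 2.1.** *Let $\mathcal M$ be a format with $s$ parameters and $\mathcal Z$ an affine space of $n\times t$ matrices. Suppose that, for $Z$ in a subset of $\mathcal Z$ of positive measure, (2) has a solution with $M\in\mathcal M$ and $W$ a product of $N$ rotations. Then on some nonempty open subset of $\mathcal Z$ one can fix the sequence of planes and choose $M$ and the rotations as $C^1$ functions of $Z$. The derivative of $M$ has rank at most $s$. In every direction $\dot Z$ with $\dot M=0$,*

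$$\dot ZZ^T+Z\dot Z^T=[\dot WW^T,\Gamma(Z)],\tag{3}$$

*and $\dot WW^T$ is skew-symmetric.*

*Proof.* There are finitely many sequences of planes. For each of them, (2) is a polynomial condition on $Z$, $M$ and the cosines and sines, so the set of solvable $Z$ is semialgebraic. One of these sets has positive measure and hence contains an open set.

A semialgebraic family of nonempty sets has a semialgebraic choice function, and a semialgebraic function on an open set is $C^1$ on a dense open subset [5, Chapters 6 and 7]. This gives the required functions. If the derivative of $M$ had rank greater than $s$ at some point, then $\mathcal M$ would contain a manifold of dimension greater than $s$. The last two assertions follow by differentiating $WW^T=I$ and (2). □

## 3. The Banded URV Decomposition.

In a URV decomposition with numerical rank $k$,

$$M=\begin{bmatrix}R_k&F\\0&G\end{bmatrix},\qquad U=[U_{Rk}\ \ U_{R0}\ \ U_{R\perp}],\qquad V=[V_{Rk}\ \ V_{R0}],$$

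where $R_k\in\Re^{k\times k}$ and $G$ are upper triangular. A matrix has *bandwidth $w$* if its $(i,j)$ entry vanishes unless $0\le j-i\le w$. We call the decomposition *$w$-banded* if $R_k$ has bandwidth $w$. Its middle matrix then has at most $k(w+1)+n(n-k)$ nonzero entries.

**LEMMA 3.1.** *Let $B\in\Re^{k\times k}$ have bandwidth $w\ge2$, let $x\in\Re^k$, and let $e$ be either $e_1$ or $e_k$. There are products $P$ and $W$ of at most $k\lceil k/w\rceil$ adjacent rotations each, such that $P^TBW$ has bandwidth $w$ and $W^Tx$ is a multiple of $e$. The same holds with $P^Tx$ in place of $W^Tx$.*

*Proof.* A rotation of columns $j,j+1$ creates at most two entries outside the band, at $(j+1,j)$ and $(j-w,j+1)$.

Remove the first by rotating rows $j,j+1$. This creates an entry at $(j,j+w+1)$. Remove that by rotating columns $j+w,j+w+1$, which creates an entry at $(j+w+1,j+w)$. Repeat until the extra entry leaves the matrix. Since $w\ge2$, none of these steps rotates row $j-w$ or column $j+1$.

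Next remove the entry at $(j-w,j+1)$ by rotating rows $j-w,j-w+1$. This creates an entry at $(j-w+1,j-w)$. Remove that by rotating columns $j-w,j-w+1$, which creates an entry at $(j-2w,j-w+1)$, and repeat. The whole sweep uses each plane $(i,i+1)$ with $i\equiv j\pmod w$ at most once on each side.

For $e=e_k$, perform this sweep for $j=1,\dots,k-1$, choosing its first rotation to annihilate the current $x_j$. Every other right rotation in the sweep acts within $\{1,\dots,j-1\}$ or within $\{j+2,\dots,k\}$, so it preserves the zeros already made. For $e=e_1$, take $j=k-1,\dots,1$ and annihilate $x_{j+1}$. The last assertion follows by transposing $B$ and reversing the order of its rows and columns. □

**THEOREM 3.2. *(Updating a Banded URV Decomposition)*** *Let $2\le w\le n$. Each of the following operations can be performed on a $w$-banded URV decomposition with $\mathcal O(n^2/w)$ adjacent left and right rotations, and the result is again $w$-banded:*

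*(a) appending a row to $A$, with $\mathcal R(V_{Rk})$ unchanged;*

*(b) moving a prescribed direction from $\mathcal R(V_{Rk})$ to $\mathcal R(V_{R0})$;*

*(c) moving a prescribed direction from $\mathcal R(V_{R0})$ to $\mathcal R(V_{Rk})$.*

*Proof.* For (a), place the new row, multiplied by $V$, directly below $M$. Apply Lemma 3.1 to $R_k$ to annihilate the first $k-1$ entries of this row. Rows $k,\dots,n+1$ now vanish in the first $k-1$ columns. Move the last of these rows to position $k$ by rotations through right angles, and triangularize the resulting Hessenberg block. This takes $\mathcal O(n)$ further left rotations and preserves the band.

For (b), apply the lemma to $R_k$ so that the prescribed direction becomes column $k$ of $V$, and decrease $k$.

For (c), apply the lemma to $G$, with bandwidth $n$, so that the prescribed direction becomes column $k+1$ of $V$. Then apply the left version of the lemma to $R_k$ to make the first column of $F$ a multiple of $e_k$, and increase $k$. □

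The appending and deflation steps of Stewart's algorithm [12] are of these three kinds. Moreover, for nonsingular $R_k$, the quantities $\sigma_{\min}(R_k)$, $\|F\|$, $\|G\|$, the subspace angles, and the truncated solution $x_{URV}=V_{Rk}R_k^{-1}U_{Rk}^Tb$ depend on the decomposition only through $\mathcal R(V_{Rk})$. Hence the banded decomposition delivers exactly the approximations studied in [6].

If the nullity $n-k$ is at most $w$, we obtain $s=\mathcal O(nw)$ parameters and $\mathcal O(n^3/s)$ rotations per operation. If the rank need not be revealed, we may simply take $k=n$. This covers all $s\ge3n$. For $n\le s<3n$ the SVD gives the same order, since every orthogonal matrix is, up to signs, a product of $n(n-1)/2$ adjacent rotations.

## 4. Lower Bounds for Adjacent Rotations.

We now show that no format does better. The idea is to construct many perturbations of the new rows that leave the singular values unchanged to first order. A small middle matrix cannot record all of them, so some must be absorbed entirely by $W$. This forces a change of high rank in a corner of $W$.

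### 4.1. Isospectral Directions.

Throughout §4 we assume $2\le t\le n/3$ and put

$$\ell=\lfloor n/(3t)\rfloor,\qquad q=\ell t,\qquad\text{so that}\qquad n/6\le q\le n/3.$$

The *corner* of an $n\times n$ matrix is the submatrix formed by its last $q$ rows and first $q$ columns.

**LEMMA 4.1.** *The corner of a product of $N$ adjacent rotations has rank at most $N/(n-2q)$.*

*Proof.* Among the planes $(j,j+1)$ with $q\le j\le n-q$, one is used at most $N/(n-2q)$ times. In each rotation in that plane, replace the $(j+1,j)$ entry by zero. Each replacement changes the product by a matrix of rank at most one. Afterwards all factors are block upper triangular with leading block of order $j$, so the corner of their product vanishes. □

Define the $n\times q$ matrix

$$K=[K^{(1)}\ \cdots\ K^{(\ell)}],\qquad K^{(j)}=(\Gamma_0+jtI)^{-1}Z,$$

and let $K_1$ and $K_2$ consist of its first and last $q$ rows. Let $\mathcal S$ be the space of matrices $S=\operatorname{diag}(S_1,\dots,S_\ell)$ with skew-symmetric $t\times t$ blocks. Its dimension is $q(t-1)/2$. For $S\in\mathcal S$ put

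$$\Phi_S=KSK^T,\qquad \Delta_S=\sum_{j=1}^{\ell}K^{(j)}S_j+\Phi_SZ.$$

**LEMMA 4.2.** *The matrix $\Phi_S$ is skew-symmetric, its corner is $K_2SK_1^T$, and*

$$\Delta_SZ^T+Z\Delta_S^T=[\Phi_S,\Gamma(Z)].\tag{4}$$

*Proof.* The first two assertions are immediate. From $\Gamma_0K^{(j)}=Z-jtK^{(j)}$ and $S_j^T=-S_j$ we get

$$[K^{(j)}S_jK^{(j)T},\Gamma_0]=(K^{(j)}S_j)Z^T+Z(K^{(j)}S_j)^T.$$

Sum over $j$ and add $[\Phi_S,ZZ^T]=(\Phi_SZ)Z^T+Z(\Phi_SZ)^T$. □

The algorithm controls $V_0$, and therefore the eigenvectors of $\Gamma_0$. It is important that the following lemma makes no assumption about them.

**LEMMA 4.3.** *(a) If $\Gamma_0$ has distinct eigenvalues, then $K_1$ and $K_2$ are nonsingular for almost every $Z$.*

*(b) If the eigenvalues are $1,\dots,n$, then there is a $Z$ with $\|Z\|\le1/2$, $\|K\|\le1$ and*

$$|\det K_1\det K_2|\ge\kappa^{-2q},\qquad \kappa\equiv174\,n^2\,39^{\ell}.$$

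*Proof.* Write $\Gamma_0=Q^TDQ$ with $Q$ orthogonal and $D=\operatorname{diag}(d_i)$, where $0\le d_1<\dots<d_n$. Let $P$ consist of the first $q$ columns of $Q$, so that $K_1=P^T(QK)$. The squares of the $q\times q$ minors of $P$ sum to one. Hence some rows $i_1<\dots<i_q$ give a minor of modulus at least $2^{-n/2}\ge8^{-q}$.

Choose $Z=Z'$ so that column $\tau$ of $QZ'$ equals $1/(2n)$ in rows $i_\tau,i_{\tau+t},\dots,i_{\tau+(\ell-1)t}$ and vanishes elsewhere. Then $QK$ is supported on the chosen rows. After permutations, these rows form a block diagonal matrix with $t$ blocks. Each block is $1/(2n)$ times a Cauchy matrix $[1/(x_i+jt)]_{i,j=1}^{\ell}$, where $x_1<\dots<x_\ell$ are eigenvalues of $\Gamma_0$. The Cauchy determinant is

$$\frac{\prod_{i<j}(x_j-x_i)(j-i)t}{\prod_{i,j}(x_i+jt)}\ne0.\tag{5}$$

Thus $\det K_1$ is a nonzero polynomial in $Z$. The same construction gives a matrix $Z''$ for $K_2$, and (a) follows.

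In case (b) we have $x_j-x_i\ge(j-i)t$ for $i<j$, and $x_i+jt\le7q$. Also, for each $i$,

$$\prod_{j\ne i}|i-j|=(i-1)!\,(\ell-i)!\ge\frac{(\ell-1)!}{2^{\ell-1}}\ge\Big(\frac{\ell}{2e}\Big)^{\ell-1}.$$

Hence (5) is at least $(q/2e)^{\ell(\ell-1)}(7q)^{-\ell^2}\ge(n39^\ell)^{-\ell}$. It follows that $|\det K_1|$ at $Z'$ and $|\det K_2|$ at $Z''$ are both at least $(16n^239^\ell)^{-q}$.

To obtain a common point, consider $Z=(1-\theta)Z'+\theta Z''$ for $0\le\theta\le1$. On this segment $\|Z\|\le\sqrt\ell/(2n)$ and $\|K\|\le\sqrt\ell\,\|Z\|\le1$. Both determinants are polynomials in $\theta$ of degree at most $q$. Any such polynomial $f$ satisfies

$$\int_0^1\log|f(\theta)|\,d\theta\ge\log|f(\theta_0)|-q\log(4e),\qquad 0\le\theta_0\le1.\tag{6}$$

It suffices to check (6) for each linear factor $\theta-\xi$. If $\xi$ is at distance at least one from $[0,1]$, then $|\theta_0-\xi|\le2|\theta-\xi|$. Otherwise $|\theta_0-\xi|\le2$, and the integral is at least $\int_0^1\log|\theta-\frac12|\,d\theta=-\log(2e)$.

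Now add (6) for $\det K_1$ with $\theta_0=0$ and for $\det K_2$ with $\theta_0=1$. Since $64e<174$, some $\theta$ gives (b). □

### 4.2. Exact Updating.

**THEOREM 4.4. *(Parameters Versus Rotations)*** *Let $\mathcal M$ be a format with $s$ parameters, $n\le s\le n^2/80$, and let $t=\lceil24s/n\rceil+1$. Let $A_0$ have $n$ distinct singular values, and let $V_0$ be any orthogonal matrix. For almost every choice of $t$ new rows the following holds. If (1) is satisfied with $M\in\mathcal M$, and $V_0^TV$ is a product of $N$ adjacent rotations, then*

$$N\ge n^2/72.$$

*Consequently, let the rows of $A$ be independent standard Gaussian vectors, and let an algorithm maintain (1) for $m\ge n$, with $M\in\mathcal M$, by adjacent right rotations and without seeing future rows. With probability one it averages at least*

$$\frac{n^3}{1872\,s}$$

*right rotations per row over every $t$ consecutive updates.*

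*Proof.* Note that $t\le26s/n\le n/3$. Suppose that $N$ rotations suffice for a set of $Z$ of positive measure, and apply Lemma 2.1 with $\mathcal Z=\Re^{n\times t}$. The discriminant of $\Gamma(Z)$ is a polynomial in $Z$ that is nonzero at $Z=0$. By this fact and Lemma 4.3(a), we can fix a point $Z$ of the open set at which $\Gamma(Z)$ has distinct eigenvalues and $K_1,K_2$ are nonsingular.

Let $\mathcal S_0$ consist of those $S\in\mathcal S$ for which $\dot M=0$ in the direction $\dot Z=\Delta_S$. This is a linear space, and

$$\dim\mathcal S_0\ge q(t-1)/2-s.\tag{7}$$

Take $S\in\mathcal S_0$. By (3) and (4), the skew-symmetric matrix $\dot WW^T-\Phi_S$ commutes with $\Gamma(Z)$. It is therefore diagonal in an orthonormal eigenbasis, and hence zero. Thus

$$\Phi_S=\lim_{h\to0}\frac{W(Z+h\Delta_S)\,W(Z)^T-I}{h}.$$

The product in the numerator consists of $2N$ adjacent rotations, and the corner of $I$ is zero. By Lemma 4.1, the corner of the quotient has rank at most $\rho\equiv2N/(n-2q)$. The same then holds for its limit $K_2SK_1^T$. We conclude that $\operatorname{rank}S\le\rho$ for every $S\in\mathcal S_0$.

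A matrix in $\mathcal S$ of rank at most $\rho$ is a sum of at most $\rho/2$ terms $xy^T-yx^T$, where $x$ and $y$ are supported in a common block, $\|x\|=1$ and $x^Ty=0$. Each term is described by $2(t-1)$ parameters and a choice of block. Hence $\dim\mathcal S_0\le\rho(t-1)$. Together with (7) this gives

$$N\ge(n-2q)\Big(\frac q4-\frac{s}{2(t-1)}\Big)\ge(n-2q)\Big(\frac q4-\frac n{48}\Big).$$

The last expression is concave in $q$. It equals $n^2/72$ at $q=n/6$ and $n^2/48$ at $q=n/3$, which proves the first assertion.

For the second, condition on the state at the beginning of a block of $t$ updates. The current singular values are distinct with probability one, and the new rows have a density and are independent of the state. So the block almost surely takes at least $n^2/72$ rotations. There are countably many blocks, and $t\le26s/n$. □

The theorem has a simple interpretation. Once the new rows contain a fixed multiple of the number of parameters in $M$, the right factor must undergo, up to a constant, as many rotations as would build an arbitrary orthogonal matrix. In particular, among all exact decompositions updated with $\mathcal O(n)$ adjacent rotations per row, the middle matrices of the URV and ULV decompositions have optimal size up to a constant factor.

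### 4.3. Updating with a Backward Error.

A dimension argument leaves open the possibility that a tiny backward error removes the obstruction. The next result excludes this. It also makes no structural assumption on the middle matrix.

**THEOREM 4.5. *(Bits Versus Rotations)*** *There is an absolute constant $C$ with the following property. Let $A_0$ have singular values $1,\sqrt2,\dots,\sqrt n$, let $V_0$ be any orthogonal matrix, and let*

$$4\le t\le n/3,\qquad \log(1/\epsilon)\ge C(\log n+n/t).$$

*Let $\mathcal M$ be any finite set of $n\times n$ matrices. Suppose that for every $Z\in\Re^{n\times t}$ with $\|Z\|\le1$ there are $M\in\mathcal M$, an orthogonal $U$, and a product $W$ of at most $n^2/288$ adjacent rotations such that*

$$\Big\|A-U\begin{bmatrix}M\\0\end{bmatrix}(V_0W)^T\Big\|\le\epsilon\|A\|.$$

*Then*

$$\log_2|\mathcal M|\ge\frac{nt}{192}\log_2\frac1\epsilon.$$

*Proof.* Fix $Z$ as in Lemma 4.3(b), and write $\Gamma=\Gamma(Z)$. The $i$th smallest eigenvalue of $\Gamma$ lies in $[i,i+\frac14]$. Put $\eta=\sqrt\epsilon$ and $\mathcal B=\{S\in\mathcal S:\|S\|\le\eta\}$.

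For $S\in\mathcal B$ we have $\|\Phi_S\|\le\eta$ and $\|\Delta_S\|\le\sqrt n\,\eta\le1/2$. Let $M_S$ and $W_S$ be supplied by the hypothesis for $Z+\Delta_S$. Since $\|A\|^2\le n+1$,

$$W_SM_S^TM_SW_S^T=\Gamma(Z+\Delta_S)+\mathcal O(n\epsilon).$$

By (4) and Taylor's formula,

$$\Gamma(Z+\Delta_S)=\Gamma+[\Phi_S,\Gamma]+\Delta_S\Delta_S^T=e^{\Phi_S}\Gamma e^{-\Phi_S}+\mathcal O(n\epsilon).$$

Thus the orthogonal matrix $Q_S=e^{-\Phi_S}W_S$ satisfies

$$M_S^TM_S=Q_S^T\Gamma Q_S+\mathcal O(n\epsilon).\tag{8}$$

We first divide $\mathcal B$ into classes. If $M_S=M_{S'}$, then (8) gives $\|[Q_{S'}Q_S^T,\Gamma]\|=\mathcal O(n\epsilon)$. The eigenvalues of $\Gamma$ are at least $3/4$ apart. Hence, in its eigenbasis, the off-diagonal entries of $Q_{S'}Q_S^T$ are $\mathcal O(n\epsilon)$, and this orthogonal matrix is within $\mathcal O(n^2\epsilon)$ of one of the $2^n$ diagonal sign matrices. For each middle matrix that occurs, fix one $S$ that produces it, and sort the others by this sign matrix. We obtain at most $2^n|\mathcal M|$ classes, and within a class $\|Q_S-Q_{S'}\|=\mathcal O(n^2\epsilon)$.

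Next we show that two members of a class differ by a matrix of low numerical rank. For such $S$ and $S'$,

$$W_{S'}W_S^T=e^{\Phi_{S'}}Q_{S'}Q_S^Te^{-\Phi_S}=I+\Phi_{S'-S}+\mathcal O(n^2\epsilon).$$

By Lemma 4.1 the corner of the left side has rank at most $(n^2/144)/(n/3)\le q/8$. So $K_2(S'-S)K_1^T$ is within $\mathcal O(n^2\epsilon)$ of a matrix of rank at most $q/8$.

The $2q$ singular values of $K_1$ and $K_2$ are at most one, and their product is at least $\kappa^{-2q}$. Therefore at most $q/8$ of them lie below $\kappa^{-16}$. Raise these to one. This changes $K_2(S'-S)K_1^T$ by a matrix of rank at most $q/8$, and the modified outer factors have inverses of norm at most $\kappa^{16}$. It follows that

$$S'-S\ \text{ has at most } q/4\text{ singular values above }\ \zeta\equiv C_1n^2\kappa^{32}\epsilon,\tag{9}$$

where $C_1$ is an absolute constant. Since $\log\kappa=\mathcal O(\log n+n/t)$, we have $\zeta\le\eta$ when $C$ is large.

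Finally we compare volumes. Fix one member $S$ of a class. By (9) and the normal form of a skew-symmetric matrix, for every other member $S'$ the $j$th block of $S'-S$ is within $\zeta$ of

$$2\eta\,(X_jY_j^T-Y_jX_j^T),\qquad X_j,Y_j\in\Re^{t\times r_j},\quad\|X_j\|,\|Y_j\|\le1,\quad\sum_j2r_j\le q/4.$$

There are at most $2^q$ choices of $(r_j)$. The unit ball of $\Re^{t\times r_j}$ contains a $(\zeta/\eta)$-net of at most $(3\eta/\zeta)^{tr_j}$ points. Replacing $X_j$ and $Y_j$ by net points changes the block by at most $8\zeta$. Hence each class is covered by at most $2^q(3\eta/\zeta)^{qt/4}$ balls of radius $9\zeta$ in $\mathcal S$. With $d=\dim\mathcal S$ we obtain

$$\eta^d\le2^{n+q}\,|\mathcal M|\,(3\eta/\zeta)^{qt/4}(9\zeta)^d.$$

Since $3qt/8\le d\le qt/2$ and $n\le6q$, this yields $|\mathcal M|\ge(c\,\eta/\zeta)^{qt/8}$ for an absolute constant $c>0$. For sufficiently large $C$ we have $c\,\eta/\zeta\ge\epsilon^{-1/4}$. The result follows from $q\ge n/6$. □

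Consider now an algorithm that uses at most $N$ adjacent right rotations for each row, where $n\le N\le n^2/1152$, and keeps the relative backward error below $\epsilon$. Take $t=\lfloor n^2/(288N)\rfloor$, and let $\mathcal M$ be the set of middle matrices that can be encoded in the available storage. If $\log(1/\epsilon)$ exceeds a suitable constant multiple of $\log n+N/n$, then the encoding needs

$$\Omega\Big(\frac{n^3}{N}\log\frac1\epsilon\Big)\ \text{ bits}$$

in the worst case. This is the order of the size of the band matrix of §3, with $\mathcal O(\log(1/\epsilon))$ bits per entry. The statement is asymptotic, and our constants are too large to give useful numbers in double precision.

## 5. Rotations in Arbitrary Planes.

Lemma 4.1 fails for arbitrary planes, since $q$ interchanges already produce a corner of full rank. We therefore need another measure of the complexity of a matrix. We use the dimension, over the rationals, of a space spanned by products of its minors.

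**LEMMA 5.1.** *Let $X$ be a product of $N$ real matrices, each equal to the identity outside a principal submatrix of order at most four. Suppose that $X$ has a $\nu\times\nu$ submatrix with entries*

$$\frac{y_iu_j}{\alpha_i-\beta_j},$$

*where all $y_i,u_j$ are nonzero and the $2\nu$ numbers $\alpha_i,\beta_j$ are algebraically independent over $\mathbb Q$. Then $N=\Omega(\nu\log\nu/\log\log\nu)$ as $\nu\to\infty$.*

*Proof.* Put $r=\lfloor\log_2\nu\rfloor$. The nontrivial submatrices of the factors have at most $16N$ entries in all. By the Cauchy–Binet formula, each minor of $X$ is a polynomial in these entries, with integer coefficients and of degree at most one in each. Hence all products of $r$ minors lie in a $\mathbb Q$-vector space of dimension at most $(r+1)^{16N}$.

We exhibit many independent products of minors of the given submatrix. Put $h=\lfloor\nu/2\rfloor$, $p=\lfloor\nu/4\rfloor$ and $g=\lfloor r/2\rfloor$. Choose any subsets $B_1,\dots,B_p$ of $\{1,\dots,r\}$, each of size $g$. For $\tau=1,\dots,r$, take the minor with rows and columns

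$$I_\tau=\{1,\dots,2^{\tau-1}\}\cup\{h+2i-1:\tau\in B_i\}\cup\{h+2i:\tau\notin B_i\},\qquad J_\tau=\{1,\dots,2^{\tau-1}+p\},$$

where $i$ ranges over $1,\dots,p$. The number of times that a given row or column occurs does not depend on the sets $B_i$. So the $y_i$ and $u_j$ contribute the same nonzero factor to all these products. What remains is, up to sign, the product over $\tau$ of the Cauchy determinants

$$\frac{\prod_{i<i'\text{ in }I_\tau}(\alpha_i-\alpha_{i'})\ \prod_{j<j'\text{ in }J_\tau}(\beta_j-\beta_{j'})}{\prod_{i\in I_\tau,\ j\in J_\tau}(\alpha_i-\beta_j)}.\tag{10}$$

Order the monomials in $\alpha$ lexicographically, with $\alpha_1>\alpha_2>\cdots$. The leading monomial of a quotient is the quotient of the leading monomials. If $i$ is the $a$th smallest element of $I_\tau$, then $\alpha_i$ has exponent $-a$ in the leading monomial of (10). In the product over $\tau$, the exponent of $\alpha_{h+2i-1}$ is therefore

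$$-gi-\sum_{\tau\in B_i}2^{\tau-1},$$

and this number determines $B_i$.

Different choices thus give rational functions with different leading monomials. These functions are linearly independent over $\mathbb Q$, and by algebraic independence so are their values. Hence

$$(r+1)^{16N}\ge\binom rg^{p}\ge\Big(\frac{2^r}{r+1}\Big)^{p},$$

and the lemma follows by taking logarithms. □

**THEOREM 5.2. *(A Superlinear Bound for Arbitrary Planes)***

*(a) Let one row be appended to $A_0$, and let all entries of the resulting matrix $A$ be algebraically independent over $\mathbb Q$, as holds almost surely for Gaussian data. If the middle matrices of $A_0$ and $A$ are both diagonal, then every factorization of $V_0^TV$ into plane rotations has $\Omega(n\log n/\log\log n)$ factors.*

*(b) Fix $\gamma\ge1$ and put $t=\lceil4\gamma\rceil$. Let $\mathcal M$ be a format with at most $\gamma n$ parameters. Let $A_0$ have a diagonal middle matrix whose diagonal entries are algebraically independent over $\mathbb Q$. Then there are $t$ new rows such that, for every decomposition (1) with $M\in\mathcal M$, every factorization of $V_0^TV$ into plane rotations has $\Omega(n\log n/\log\log n)$ factors. The implied constant depends only on $\gamma$.*

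*Proof.* In both cases $\Gamma_0=D=\operatorname{diag}(d_i)$ with algebraically independent $d_i$.

In (a), equation (2) reads $(D+zz^T)W=W\operatorname{diag}(\lambda_j)$. The entries of $V_0$ are algebraic over those of $A_0$, so the $2n$ numbers $d_i,z_i$ are algebraically independent. Evaluating the characteristic polynomial of $D+zz^T$ at $d_i$ gives

$$z_i^2=\prod_j(\lambda_j-d_i)\Big/\prod_{j\ne i}(d_j-d_i).$$

Hence the $2n$ numbers $d_i,\lambda_j$ are algebraically independent as well. With $u=W^Tz$ we have $W_{ij}=z_iu_j/(\lambda_j-d_i)$. No $z_i$ or $u_j$ vanishes, because $W$ is nonsingular. Now apply Lemma 5.1.

In (b), choose disjoint index sets $J_1,\dots,J_t$ of size $\nu=\lfloor n/(4t)\rfloor$, and let $J$ be their union. Let $\mathcal Z$ consist of the matrices $Z$ whose row $j$ equals $e_\tau^T$ whenever $j\in J_\tau$. Then $\dim\mathcal Z\ge3nt/4$. Suppose that $N$ rotations suffice for every $Z\in\mathcal Z$, and fix a point of the open set given by Lemma 2.1.

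For a direction $\dot Z$ with $\dot M=0$, put $\Phi=\dot WW^T$ and $Y=\dot Z-\Phi Z$. Then (3) becomes

$$YZ^T+ZY^T=[\Phi,D].\tag{11}$$

The linear map $\dot Z\mapsto Y$ is injective on these directions: if $Y=0$, then (11) gives $\Phi=0$, and so $\dot Z=0$. Hence the matrices $Y$ that arise in this way and vanish in the rows of $J$ form a space of dimension at least

$$3nt/4-\gamma n-nt/4\ge nt/4.$$

This space contains a matrix with at least $nt/4$ nonzero entries. Some column $\tau$ of that matrix is nonzero in at least $\nu$ rows $i$, all outside $J$. For these rows and for $j\in J_\tau$, equation (11) gives

$$\Phi_{ij}=\frac{Y_{i\tau}}{d_j-d_i}.$$

Finally, write $W=W_1\cdots W_N$. By the product rule,

$$\begin{bmatrix}I&0\\ \Phi&I\end{bmatrix}=\begin{bmatrix}W_1&0\\ \dot W_1&W_1\end{bmatrix}\cdots\begin{bmatrix}W_N&0\\ \dot W_N&W_N\end{bmatrix}\begin{bmatrix}W_N^T&0\\0&W_N^T\end{bmatrix}\cdots\begin{bmatrix}W_1^T&0\\0&W_1^T\end{bmatrix}.$$

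Each of the $2N$ factors equals the identity outside a principal submatrix of order four. Lemma 5.1 completes the proof. □

In part (b) the number $t$ is a constant, so one of the first $t$ updates takes a superlinear number of rotations. In particular, bidiagonal matrices, arrowhead matrices and matrices of any fixed bandwidth admit no exact updating procedure that always uses $\mathcal O(n)$ rotations, whatever planes are allowed.

## 6. Conclusion.

For exact updating by adjacent rotations, the product of the number of parameters in the middle matrix and the average number of rotations per row is at least of order $n^3$, for $n\le s\le n^2/80$. Band matrices attain this order, and for small nullity they can carry the same subspaces and truncated solutions as the ordinary URV decomposition. A worst-case version of the bound survives a sufficiently small backward error.

For arbitrary planes we have shown that the SVD needs asymptotically more rotations per update than the URV and ULV decompositions. We have not determined the true order in that setting, which lies between $n\log n/\log\log n$ and $n^2$. It also remains open whether $\mathcal O(n)$ rotations in arbitrary planes force a middle matrix with $\Omega(n^2)$ parameters.
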